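# Certified Distributionally Robust Planning at Every Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that relies on a learned model should know how much return it can lose when the model is wrong. DR-PETS measures this loss over a $p$-Wasserstein ball of radius $\epsilon$ around an ensemble. Assuming that the return is nearly linear on the ball, it replaces the loss by a gradient penalty. We remove this assumption. We construct regularizers whose $n$-th member gives the worst-case return up to $(12\tau/\sqrt{n+1})^{\min\{n+1,p\}}$, where $\tau$ is proportional to $\epsilon\sqrt T$ and $T$ is the horizon. The bound holds for every radius and every $p\in[1,\infty]$, with rewards and networks that are merely measurable. For Gaussian ensembles and fixed $\tau$, any accuracy $\eta$ is then reached with a number of model queries polynomial in the horizon and the state dimension. We also prove lower bounds for all algorithms. For small $\eta$ and large $T$, the optimal number of queries is $T^{\Theta(\ln(1/\eta)/\ln\ln(1/\eta))}$ if $p=\infty$, and $T^{\eta^{-2/p+o(1)}}$ if $p<\infty$.

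## I. INTRODUCTION

Model-based reinforcement learning selects actions by simulating a learned model. Small errors in that model accumulate along the planning horizon, so a plan that looks safe in simulation may fail once deployed. This calls for objectives that come with a guarantee against adversarial model errors.

The PETS algorithm [2] scores a plan by its average return $\bar{\mathcal J}$ over an ensemble $\hat f_1,\dots,\hat f_B$. Jesawada, Acernese, Russo and Del Vecchio [1] consider instead the worst expected return $\mathcal V$ over a $p$-Wasserstein ball around the ensemble. Their main theorem, which underlies DR-PETS, identifies $\mathcal V$ with

$$\bar{\mathcal J}-\epsilon\Big(\frac1B\sum_{b=1}^B\|\nabla\mathcal J(\hat f_b)\|_*^{q}\Big)^{1/q},\qquad \frac1p+\frac1q=1, \tag{1}$$

provided that the return can be replaced by its linearization. No error bound accompanies (1), and the error can be large. In Section IV, (1) tends to $0.985$ while $\mathcal V\le 1/2$, even though $\epsilon\to0$.

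We keep the form "ensemble mean minus regularizer" but dispense with linearization. Our regularizers come from an adversary that repeatedly improves its own attack. They converge at every radius, and we determine how costly such an approximation must be.

*Related work.* The first-order term (1) is made rigorous in [3], [4], with a remainder of order $\epsilon^{\min\{2,p\}}$ for small radii in [3]. The strongest expansion known to us is Sauldubois's [5]. It has remainder $o(\epsilon^n)$ and applies to smooth functionals of an atomless Euclidean reference measure. It is asymptotic, so it gives no guarantee at a fixed radius. Bounds valid at all radii include the Lipschitz certificate of Derman and Mannor [6] and the majorant bounds of Chu [7]. The latter take as input the growth functions that we call $\Delta_b$, which are the hard part to compute in planning.

Robust dynamic programming [8] is exact but ranges over all states. On continuous spaces, the method of Li, Hu, Kuhn and Li [9] converges for mixture ambiguity sets, up to a function approximation error. Sparse sampling [10] and nested sample averages [11] avoid that error, at a cost exponential in the horizon.

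Our adversary runs Howard's policy iteration [12], implemented by iterated rollouts as in [13]. For controlled diffusions, policy iteration converges exponentially [14], and faster under entropy regularization [15]. Closest to our rate is the square-root factorial rate of Hutzenthaler, Kruse and Nguyen [16] for Picard iterations of backward SDEs. We borrow their idea of tuning an exponential weight to the number of iterations. Our lower bound uses Santha–Vazirani sources [17], moment matching for the absolute value [18], characteristic functions that agree on an interval [19], and composition of locally indistinguishable distributions [20].

*Contributions.* We prove:

(i) a two-sided, non-asymptotic reformulation of $\mathcal V$ of arbitrary precision, with no restriction on the radius (Theorem III.1);

(ii) an estimator of $\mathcal V$ that uses no function approximation and, for fixed $\tau$ and accuracy, makes polynomially many queries in the horizon and the dimension (Theorem III.2);

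(iii) lower bounds showing that its exponent of $T$ is optimal up to a constant factor for $p=\infty$, and up to a logarithmic factor for $p<\infty$ (Theorem III.3).

Appendix A gives an explicit error bound for (1) itself.

## II. PRELIMINARIES AND PROBLEM SETUP

We write $PV=\int V\,dP$ and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive universal constants, and $\Phi$ is the standard normal distribution function. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, and $H^2$ is convex in each argument. We use two further standard facts.

- **(H1)** $|PV-QV|\le H(P,Q)$ whenever $0\le V\le1$.
- **(H2)** If two Markov chains start at the same point and their transition laws are everywhere within Hellinger distance $h$, then their $j$-step path laws are within $h\sqrt j$.

### A. Planning with probabilistic ensembles

Let $\mathcal X$ and $\mathcal U$ be Borel spaces of states and actions, and let $(P_\theta)_{\theta\in\Theta}$ be a family of laws on $\mathcal X$. A *model* is a measurable map $f:\mathcal X\times\mathcal U\to\Theta$, under which $x_{k+1}\sim P_{f(x_k,u_k)}$. Fix an initial state $x_0$, a plan $u_{0:T-1}$, a measurable reward $r$ and a discount $\gamma\in(0,1]$. With $r_k(x)=\gamma^kr(x,u_k)$, set

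$$\mathcal J(f)=\mathbb E_f\sum_{k=0}^{T-1}r_k(x_k),\qquad \bar{\mathcal J}=\frac1B\sum_{b=1}^B\mathcal J(\hat f_b).$$

### B. Distributionally robust MDPs

The distance between models is left unspecified in [1]. In keeping with the rectangular uncertainty used there, we take

$$d(f,g)=\sup_{x,u}D\big(f(x,u),g(x,u)\big),$$

where $D$ is a metric on $\Theta$.

**Assumption 1.** The space $(\Theta,D)$ is separable, each closed ball of positive radius is the closure of the corresponding open ball, and $H(P_\theta,P_{\theta'})\le L\,D(\theta,\theta')$.

**Remark 1.** The *Gaussian case* is that of PETS. Here $\mathcal X=\mathbb R^{n_x}$, $\theta=(\mathbf m,\mathbf s)\in\mathbb R^{n_x}\times[\sigma,\infty)^{n_x}$, $P_\theta=\mathcal N(\mathbf m,\operatorname{diag}(\mathbf s)^2)$, and $D$ is Euclidean. Along a segment, the square root of the density has squared $L^2$ speed $\frac14\sum_i(\dot m_i^2+2\dot s_i^2)/s_i^2$. Thus $L=1/(\sqrt2\sigma)$ works.

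Assumption 1 also holds, with $L=1$, for the set of all densities with $D=H$ or $D=\|\cdot\|_1^{1/2}$. The last choice covers the $L^1$ norm, after replacing $(p,\epsilon)$ by $(2p,\sqrt\epsilon)$.

Let $\Omega_\epsilon$ be the set of finitely supported laws on models within $p$-Wasserstein distance $\epsilon$ of $\frac1B\sum_b\delta_{\hat f_b}$. These are the laws of $f$, where $(b,f)$ is a finitely valued random pair, $b$ is uniform, and $\|d(f,\hat f_b)\|_{L^p}\le\epsilon$. Finite support avoids measurability questions. By Carathéodory's theorem it does not change the value below, which involves at most two integrals for each $b$.

### C. Problem statement

**Problem 1.** Evaluate, and maximize over candidate plans,

$$\mathcal V=\inf_{\mu\in\Omega_\epsilon}\mathbb E_{f\sim\mu}\,\mathcal J(f).$$

**Assumption 2.** We have $r_k\ge0$ and $\sum_k\sup_x r_k(x)\le1$. The actions $u_0,\dots,u_{T-1}$ are pairwise distinct.

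**Remark 2.** The first condition is a normalization of bounded rewards. The second holds almost surely for plans drawn from a Gaussian proposal, as in the cross-entropy method used in [1], [2]. It is unnecessary if models may depend on time.

The radius enters our bounds through

$$\tau=L\epsilon\sqrt T .$$

For functions $g_1,\dots,g_B$ on $[0,\infty)$, define

$$\mathcal C[g]=\sup\big\{\mathbb E\,g_b(\delta):\ \|\delta\|_{L^p}\le\epsilon\big\},$$

where $(b,\delta)$ is a finitely valued random pair with $b$ uniform and $\delta\ge0$. If $g_b(\delta)=\delta\|\nabla\mathcal J(\hat f_b)\|_*$, then $\mathcal C[g]$ is the regularizer in (1), by Hölder's inequality and its equality case.

Now let $\Delta_b(\delta)=\mathcal J(\hat f_b)-\inf\{\mathcal J(f):d(f,\hat f_b)\le\delta\}$. Then

$$\mathcal V=\bar{\mathcal J}-\mathcal C[\Delta]. \tag{2}$$

Indeed, taking $\delta=d(f,\hat f_b)$ gives "$\ge$". Choosing a nearly worst model for each value of $(b,\delta)$ gives "$\le$".

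## III. MAIN RESULTS

We first construct approximations of $\Delta_b(\delta)$. Fix $b$ and $\delta$, and put $\mathcal B_k(x)=\{P_\theta:D(\theta,\hat f_b(x,u_k))\le\delta\}$. Define $V_T^*=0$ and

$$V_k^*(x)=r_k(x)+\inf_{Q\in\mathcal B_k(x)}QV^*_{k+1}.$$

For $\delta>0$, Assumption 1 and (H1) allow us to restrict such infima to a fixed countable dense subset of $\Theta$. They are therefore measurable and have measurable near-minimizers. Because the actions are distinct, the near-minimizers for different $k$ combine into a single model. Hence $\Delta_b(\delta)=\mathcal J(\hat f_b)-V_0^*(x_0)$.

An *attack* $\pi$ is a sequence of Markov kernels such that each $\pi_k(x)$ is a mixture of members of $\mathcal B_k(x)$. Its value is given by $V_T^\pi=0$ and $V_k^\pi(x)=r_k(x)+\pi_k(x)V^\pi_{k+1}$. By induction, $V^\pi\ge V^*$.

Let $\pi^0$ be the nominal model $\hat f_b$, and write $V^n=V^{\pi^n}$. Given a tolerance $\zeta\ge0$, let $\pi^{n+1}$ be any attack such that

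$$\pi_k^{n+1}(x)V^n_{k+1}\le\inf_{Q\in\mathcal B_k(x)}QV^n_{k+1}+\zeta\qquad\text{for all }k,x. \tag{3}$$

Such attacks exist for every $\zeta>0$. Set $\Delta_b^n(\delta)=\mathcal J(\hat f_b)-V_0^n(x_0)$. Our $n$-th regularized objective is

$$\mathcal V_n=\bar{\mathcal J}-\mathcal C[\Delta^n].$$

Its analysis rests on the following lemma, in which the gain from Jensen's inequality pays for a change of measure.

**Lemma 1.** Let $\alpha\in(0,1]$, $h>0$ and $\rho=1+6h^2/\alpha^2$. For $w>0$ and $y\le w$, set

$$\psi_w(y)=(1-\alpha)y_++\frac{\alpha y_+^2}{2w}-\frac{\alpha w}2 .$$

Then $\psi_w$ is nondecreasing and 1-Lipschitz. If $H(P,Q)\le h$ and $U\le w$ is bounded and measurable, then

$$P[\psi_w(U)]\ge\psi_{\rho w}(QU).$$

*Proof.* The slope of $\psi_w$ lies in $[0,1]$. Replacing $U$ by $U_+$ leaves the left side unchanged and does not decrease the right side, so assume $0\le U\le w$. Let $s^2=\operatorname{Var}_PU$. Integrate $U-PU$ against

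$$dQ-dP=2\sqrt{dP}\,(\sqrt{dQ}-\sqrt{dP})+(\sqrt{dQ}-\sqrt{dP})^2 .$$

The Cauchy–Schwarz and AM–GM inequalities give

$$QU-PU\le2hs+wh^2\le\frac{\alpha s^2}{2w}+\frac{3wh^2}{\alpha}.$$

Since $\psi_w$ is quadratic on $[0,w]$, nondecreasing and 1-Lipschitz,

$$P[\psi_w(U)]=\psi_w(PU)+\frac{\alpha s^2}{2w}\ge\psi_w(QU)-\frac{3wh^2}\alpha .$$

Finally, $\psi_w-\psi_{\rho w}\ge\alpha(\rho-1)w/2=3wh^2/\alpha$ on $[0,w]$. ∎

**Theorem III.1.** *Under Assumptions 1 and 2, for all $\epsilon>0$, $p\in[1,\infty]$ and $n\ge0$,*

$$0\le\mathcal V_n-\mathcal V\le\Big(\frac{12\,\tau}{\sqrt{n+1}}\Big)^{\min\{n+1,\,p\}}+nT\zeta. \tag{4}$$

*Proof.* The first inequality follows from (2) and $V^n\ge V^*$.

For the second, fix $b$, $\delta>0$ and $\alpha\in(0,1]$. Put $h=2L\delta$ and let $\rho$ be as in Lemma 1. By convexity of $H^2$, every mixture of members of $\mathcal B_k(x)$ is within distance $h$ of every member.

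*Step 1: one iteration.* Let $w_k=a\rho^{T-k}$ with $a>0$, and let $e_0\ge0$. We claim that

$$V_k^n-V_k^*\le w_k+e_0\ \ \forall k\quad\Longrightarrow\quad V_k^{n+1}-V_k^*\le\alpha w_k+e_0+T\zeta\ \ \forall k. \tag{5}$$

Put $U_k=V_k^n-V_k^*-e_0\le w_k$ and $I_k=V_k^n-V_k^{n+1}$. At a given $(k,x)$, let $P=\pi^{n+1}_k(x)$ and $y=\sup_{Q\in\mathcal B_k(x)}QU_{k+1}$.

The number $r_k(x)+\inf_QQV^n_{k+1}$ is at most $V_k^n(x)$, because $\pi^n$ is an attack. It is also at most $V_k^*(x)+e_0+y$. Combining these bounds with (3) and the identity $V_k^{n+1}(x)=r_k(x)+PV^n_{k+1}-PI_{k+1}$, we obtain

$$I_k(x)\ge(U_k(x)-y)_++PI_{k+1}-\zeta. \tag{6}$$

We now show by backward induction that

$$I_k\ge\psi_{w_k}(U_k)-(T-k)\zeta .$$

For $k=T$ this holds because $I_T=0$ and $U_T\le0$. Suppose it holds at $k+1$. Applying Lemma 1 to each $Q\in\mathcal B_k(x)$ and taking the supremum gives $PI_{k+1}\ge\psi_{w_k}(y)-(T-k-1)\zeta$. Moreover, $\psi_{w_k}(y)+(U_k(x)-y)_+\ge\psi_{w_k}(U_k(x))$. Inserting both facts in (6) completes the induction.

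The function $z\mapsto z-\psi_{w_k}(z)$ is nondecreasing and equals $\alpha w_k$ at $z=w_k$. Therefore

$$V_k^{n+1}-V_k^*=e_0+U_k-I_k\le e_0+\alpha w_k+T\zeta,$$

which proves (5).

*Step 2: $n$ iterations.* By (H1), (H2) and the inequality $z\le1+24z^2$,

$$V_k^0-V_k^*\le L\delta\sqrt{T-k}\le\alpha\Big(1+\frac{24L^2\delta^2(T-k)}{\alpha^2}\Big)\le\alpha\rho^{T-k}.$$

Applying (5) $n$ times gives

$$\Delta_b(\delta)-\Delta_b^n(\delta)\le\alpha^{n+1}\exp\big(24TL^2\delta^2/\alpha^2\big)+nT\zeta .$$

Let $z=12L\delta\sqrt{T/(n+1)}$. If $z\le1$, choose $\alpha=z/\sqrt3$. The first term becomes $(z\sqrt{e/3})^{n+1}\le z^{n+1}$. If $z>1$, use that the left side is at most $1$. In both cases, and trivially for $\delta=0$,

$$0\le\Delta_b(\delta)-\Delta_b^n(\delta)\le\Big(\frac{12L\delta\sqrt T}{\sqrt{n+1}}\Big)^{\min\{n+1,p\}}+nT\zeta. \tag{7}$$

*Step 3: the Wasserstein ball.* If $\|\delta\|_{L^p}\le\epsilon$, then $\mathbb E\,\delta^j\le\epsilon^j$ for $j=\min\{n+1,p\}$. Taking expectations in (7) and using (2) proves (4). ∎

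Subtracting the right side of (4) from $\mathcal V_n$ gives a certified lower bound on the return under every law in $\Omega_\epsilon$. The bound does not depend on the plan. A maximizer of $\mathcal V_n$ over any set of candidates is therefore optimal for Problem 1 up to the same amount.

Next we evaluate the regularizer without discretizing the state space. A *query* at $(b,x,u)$ returns $\hat f_b(x,u)$ and $r(x,u)$.

**Theorem III.2.** *Consider the Gaussian case under Assumption 2. Let $\eta\in(0,1)$ satisfy $\epsilon\eta^{-1/p}\le\sigma/4$. Choose $n$ with $(12\tau/\sqrt{n+1})^{\min\{n+1,p\}}\le\eta$, and put $M=(n+1)T/\eta$. There is an estimator $\hat{\mathcal V}$ with $\mathbb E|\hat{\mathcal V}-\mathcal V|\le5\eta$ that makes at most*

$$B\ln(2B)\,(Cn_xM^4)^{n+1}$$

*queries.*

*Proof.* Put $\bar\delta=\epsilon\eta^{-1/p}$ and $\zeta=1/M$.

*Step 1: likelihood ratios.* Let $|\theta-\hat\theta|\le\sigma/4$. In one coordinate, write the laws under $\hat\theta$ and $\theta$ as $\mathcal N(m,s^2)$ and $\mathcal N(m',(1+a)s^2)$. The second moment of their likelihood ratio is

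$$(1-a^2)^{-1/2}\exp\frac{(m'-m)^2}{(1-a)s^2}.$$

Summing over coordinates, $\sum a^2\le(9/16)^2$ and $\sum(m'-m)^2/s^2\le1/16$. Hence

$$P_{\hat\theta}\big[(dP_\theta/dP_{\hat\theta})^2\big]\le(1-81/256)^{-1/2}e^{1/7}<2. \tag{8}$$

*Step 2: simulating the attacks.* Fix $b$ and $\delta\le\bar\delta$, and suppose that we can simulate $\pi^j$. We describe one transition of $\pi^{j+1}$ from $(k,x)$.

Query $\hat\theta=\hat f_b(x,u_k)$. Take a fixed $\zeta/(4L)$-net of the Euclidean ball of radius $\delta$, translate it to $\hat\theta$, and project it onto the convex set $\Theta$. This gives a $\zeta/(4L)$-net of the feasible parameters, with at most $(1+8L\delta M)^{2n_x}\le(3M)^{2n_x}$ points.

Draw $N$ states $y_i\sim P_{\hat\theta}$. From each one, simulate $\pi^j$ from step $k+1$ onward and record the total reward $Y_i\in[0,1]$. For each net point $\theta$, the variables $Y_i\,(dP_\theta/dP_{\hat\theta})(y_i)$ are i.i.d. with mean $P_\theta V^j_{k+1}$. By (8), their variance is at most $2$.

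Estimate each mean by a median of group averages. By Chebyshev's and Hoeffding's inequalities, $C\zeta^{-2}\ln(2/\nu)$ samples give accuracy $\zeta/4$ with probability at least $1-\nu$. A union bound shows that $N\le Cn_xM^3$ samples make all estimates this accurate with probability at least $1-\zeta/4$.

Select the net point $\theta$ with the smallest estimate, and draw the next state from $P_\theta$. Fresh randomness is used at each transition, so the procedure defines an attack. Its excess over the infimum in (3) is at most $\zeta/4$ from the net, $\zeta/2$ from estimation, and $\zeta/4$ from the failure event. Thus (3) holds.

If a trajectory of $\pi^j$ costs at most $q_j$ queries, we may take $q_0=T$ and $q_{j+1}=T(1+Nq_j)$. It follows that $q_n\le T(2TN)^n$.

*Step 3: the radii.* Let $\mathcal G$ consist of the multiples of $\eta/(L\sqrt T)$ in $[0,\bar\delta]$, so that $|\mathcal G|\le1+\sqrt T/\eta$. Let $\mathcal C_{\mathcal G}$ denote $\mathcal C$ with $\delta$ restricted to $\mathcal G$.

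Shrinking a perturbation toward $\hat f_b$ and applying (H1) and (H2) shows that $\Delta_b$ is $L\sqrt T$-Lipschitz. Also, $\Pr(\delta>\bar\delta)\le\eta$ for every feasible $\delta$. Rounding $\delta$ down to $\mathcal G$, and then using (7), gives

$$0\le\mathcal C[\Delta]-\mathcal C_{\mathcal G}[\Delta]\le2\eta,\qquad0\le\mathcal C_{\mathcal G}[\Delta]-\mathcal C_{\mathcal G}[\Delta^n]\le2\eta .$$

Now $\bar{\mathcal J}-\mathcal C_{\mathcal G}[\Delta^n]$ is the value of a linear program. It minimizes the average of the $B|\mathcal G|$ numbers $V^n_0(x_0)$ over the feasible laws of $(b,\delta)$. Estimate each number from $N'=\lceil\eta^{-2}\ln(2B|\mathcal G|)\rceil$ trajectories, and let $\hat{\mathcal V}$ be the value of the resulting program. By Hoeffding's lemma, the largest estimation error has expectation at most $\eta$.

The mean error is therefore at most $5\eta$. The number of queries is at most $B|\mathcal G|N'q_n$, which obeys the stated bound. ∎

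For fixed $\tau$ and $\eta$, the condition $\epsilon\eta^{-1/p}\le\sigma/4$ holds for all large $T$. The cost is then polynomial in $T$, with a degree that grows as $\eta\to0$. We now show that every algorithm must pay such a price.

Fix $B$, $n_x$ and $\sigma$. Let $\mathsf N_p(T,\tau,\eta)$ be the least query budget with which some adaptive randomized algorithm achieves $\mathbb E|\hat{\mathcal V}-\mathcal V|\le\eta$ on all Gaussian instances satisfying Assumption 2.

The hard instances are built from binary trees. For a function $F$ on the leaves $\{\pm1\}^\ell$, define

$$\operatorname{val}_\beta(F)=\max\big\{\mathbb E F(\omega):\ |\mathbb E[\omega_{k+1}\mid\omega_{1:k}]|\le\beta\ \text{ for all }k\big\},$$

where the maximum is over laws of $\omega$. It is computed by backward recursion on the tree. The following lemma is proved in Appendix B.

**Lemma 2.** There are constants $\kappa_1>\kappa_0>0$ and, for each $\ell$, two random $\{0,1\}$-labellings of $\{\pm1\}^\ell$, called *blocks of type* $0$ and $1$, with the following properties.

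(a) The labels of any set of at most $\sqrt\ell$ leaves have the same joint law in both types.

(b) Let $\ell\to\infty$ and $\beta\sqrt\ell\to t\in(0,1)$. There are numbers $\Gamma_i=\Gamma_i(\ell,\beta)\in[\frac12,1]$ with

$$|\Gamma_i-\tfrac12-\kappa_it|\le t^2+o(1)$$

for which the following holds. Give each leaf of a type-$i$ block an independently drawn value $X\in[0,1]$, whose law depends only on the leaf's label $y$ and has mean $a_y$. Then, uniformly in these laws,

$$\mathbb E\operatorname{val}_\beta(X)=\max_{1-\Gamma_i\le z\le\Gamma_i}\big[za_1+(1-z)a_0\big]+o(1).$$

Thus a block acts as one coin that can be biased up to $\Gamma_i$, yet $\sqrt\ell$ labels reveal nothing about $i$.

**Theorem III.3.** *There are universal constants $c,C>0$ with the following property. Let $\tau>0$, $\eta\in(0,c)$, and let $n\ge1$ be an integer. Suppose that either*

*(a) $p=\infty$, $n\ge C\tau^2$ and $\eta\le(c\tau/\sqrt n)^n$; or*

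*(b) $p<\infty$ and $n\ln(n/\eta)\le c\,\tau^2\eta^{-2/p}$.*

*Then $\mathsf N_p(T,\tau,\eta)\ge T^{n/3}$ for all sufficiently large $T$.*

*Proof.* By using identical ensemble members, ignoring extra coordinates and rescaling, we may take $B=n_x=\sigma=1$. Then $\epsilon=\tau\sqrt{2/T}$. An integer $R$ and a threshold $\vartheta\in(0,1)$ will be chosen independently of $T$. The block depth $\ell$ will be of order $T$, with $nR\ell\le T-1$.

*Step 1: the trees.* A *stage of type $i$* consists of $R$ layers of independent type-$i$ blocks. Each leaf of one layer is the root of a block in the next. A leaf of the stage has *output* $1$ if at least $\vartheta R$ of the $R$ labels on its path equal $1$, and output $0$ otherwise.

Let $\mathcal T_i^0$ be a single leaf with *loss* $i$. To form $\mathcal T_i^j$, take a stage of type $i$ and attach an independent copy of $\mathcal T_y^{j-1}$ to each leaf with output $y$.

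Let $K=\lfloor\sqrt\ell\rfloor$. Any $K$ outputs of a stage involve at most $K$ labels from each block. By Lemma 2(a), their joint law does not depend on the type.

We claim that the losses of any set of fewer than $(K+1)^j$ leaves of $\mathcal T_i^j$ have a law independent of $i$. This is vacuous for $j=0$. For $j\ge1$, at most $K$ of the attached subtrees contain $(K+1)^{j-1}$ or more of the chosen leaves. By induction, the chosen losses in the other subtrees are independent of the stage's outputs and have a fixed law. So the joint law depends on the stage through at most $K$ outputs, which proves the claim.

Next consider a game with $n$ stages of $R$ coin tosses. The first stage has type $i$. Outputs are formed as above, and each output is the type of the following stage. In a stage of type $y$, a player adaptively picks each success probability from $[1-\Gamma_y,\Gamma_y]$. Let $\Psi_i$ be the largest achievable probability that the last output is $1$. Applying Lemma 2(b) to the $nR$ layers, from the bottom up, gives

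$$\mathbb E\operatorname{val}_\beta(\mathcal T_i^n)=\Psi_i+o(1). \tag{9}$$

*Step 2: a Gaussian instance.* Extend the tree to depth $T-1$, letting descendants inherit losses. Assign widely spaced points of $\mathbb R$, called centres, to its nodes.

Read a state at step $0$ as the root. To read a state at step $k\ge1$, find the depth-$(k-1)$ node with the nearest centre. Then take its $+$ or $-$ child, according to the side of that centre on which the state lies. From a state read as $\omega$, the nominal next state has law $\mathcal N(\text{centre}(\omega),1)$. The only nonzero reward is $r_{T-1}=1-\text{loss}$.

A perturbation of radius $\delta$ moves the mean by at most $\delta$ and cannot lower the standard deviation below $1$. The probability of landing to the right of the centre therefore ranges exactly over $[\Phi(-\delta),\Phi(\delta)]$. The probability of landing nearer to another centre tends to zero as the spacing grows. Hence we can fix the spacing so that, for all losses and all $\delta\le1$,

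$$\Big|\sup_{d(f,\hat f)\le\delta}(1-\mathcal J(f))-\operatorname{val}_{\beta(\delta)}(\mathcal T^n_i)\Big|\le\frac1T. \tag{10}$$

Here $\beta(\delta)=2\Phi(\delta)-1$, which is asymptotic to $\sqrt{2/\pi}\,\delta$ as $\delta\to0$.

The dynamics do not depend on the losses, so each query reveals at most one loss. By Step 1, every transcript of at most $\ell^{n/2}$ queries is equally likely under the two types. An algorithm with that budget and mean error at most $\eta$ would therefore force

$$|\mathbb E_1\mathcal V-\mathbb E_0\mathcal V|\le2\eta, \tag{11}$$

where $\mathbb E_i$ averages over $\mathcal T_i^n$. Since $\ell^{n/2}\ge T^{n/3}$ for large $T$, it suffices to contradict (11). Put $\kappa=\kappa_1-\kappa_0$ and $t_0=\min\{1/4,\kappa/20\}$.

*Step 3: case (a).* Take $R=1$, $\vartheta=1/2$ and $\ell=\lfloor(T-1)/n\rfloor$. Then $\beta(\epsilon)\sqrt\ell\to t=2\tau/\sqrt{\pi n}$, and $t\le t_0$ if $C$ is large. For large $T$, Lemma 2 gives $\Gamma_1-\Gamma_0\ge\kappa t/2$.

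Backward recursion in the game gives $\Psi_1-\Psi_0=(\Gamma_1-\Gamma_0)^n$. By (9) and (10), the left side of (11) is at least $(\kappa\tau/\sqrt{\pi n})^n-o(1)$. This exceeds $2\eta$ if $c\le\kappa/(3\sqrt\pi)$.

*Step 4: case (b).* Set

$$s=1+\min\Big\{1,\frac{\kappa}{2\kappa_0}\Big\},\qquad a=\frac{5\eta s}{s-1},\qquad\delta_1=\epsilon a^{-1/p},\qquad\delta_0=s\delta_1 .$$

For small $c$ we have $a\le1$. Take

$$\ell=\Big\lfloor \frac{t_0^2}{\beta(\delta_1)^2}\Big\rfloor\sim\frac{\pi t_0^2a^{2/p}}{4\tau^2}\,T .$$

Up to $o(1)$, Lemma 2 gives

$$\Gamma_1\ge\tfrac12+\kappa_1t_0-t_0^2\quad\text{at radius }\delta_1,\qquad\Gamma_0\le\tfrac12+\kappa_0st_0+4t_0^2\quad\text{at radius }\delta_0 .$$

The first bound exceeds the second by at least $\kappa t_0/4$. Let $\vartheta$ be their midpoint.

By Hoeffding's inequality, some $R=O(\ln(n/\eta))$ makes the output of a stage differ from its type with probability at most $\eta/n$ in two situations. The first is type $1$ at radius $\delta_1$, when the player always picks $\Gamma_1$. The second is type $0$ at radius $\delta_0$, whatever the player does. Hence $\Psi_1\ge1-\eta$ at radius $\delta_1$, and $\Psi_0\le\eta$ at radius $\delta_0$. For small $c$, hypothesis (b) ensures $nR\ell\le T-1$.

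The set $\Omega_\epsilon$ allows mass $a$ to move a distance $\delta_1$. By Markov's inequality, it allows mass at most $(\epsilon/\delta_0)^p\le a/s$ to move farther than $\delta_0$. Thus (9) and (10) give

$$\mathbb E_1(1-\mathcal V)\ge a-\eta-o(1),\qquad\mathbb E_0(1-\mathcal V)\le\eta+a/s+o(1).$$

The difference is at least $3\eta-o(1)$, contradicting (11). ∎

**Corollary III.4.** *Fix $\tau,p,B,n_x,\sigma$. For every sufficiently small $\eta$ and all $T\ge T_0(\eta)$,*

$$\frac{\ln\mathsf N_\infty}{\ln T}\asymp\frac{\ln(1/\eta)}{\ln\ln(1/\eta)},\qquad\qquad\frac{\eta^{-2/p}}{\ln(1/\eta)}\lesssim\frac{\ln\mathsf N_p}{\ln T}\lesssim\eta^{-2/p}\quad(p<\infty),$$

*with constants depending only on $\tau$ and $p$. In particular, no algorithm makes a number of queries polynomial jointly in $T$ and $1/\eta$.*

*Proof.* For the upper bounds, apply Theorem III.2 with $\eta/5$ and the least admissible $n$. For large $T$ it uses at most $T^{5(n+1)}$ queries. For the lower bounds, apply Theorem III.3 with $n$ equal to the integer part of a small multiple of the stated order. ∎

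In summary, (4) replaces the linearized identity (1) by a convergent sequence of certified objectives, and the exponent in the cost of evaluating them is nearly the best possible. The factor $\ln(1/\eta)$ between the exponents for finite $p$ remains open. Our cost measure is queries to black-box models: the net search in Theorem III.2 takes arithmetic time exponential in $n_x$. The constants are not optimized, and we make no claim about practical running time.

## IV. ANALYTICAL EXAMPLE

### A. Example: Integrator task

Take one scalar model $x_{k+1}\sim\mathcal N(x_k+u_k,4\sigma^2)$. The return is $1$ if $x_{T-1}$ exceeds its nominal mean by at most three nominal standard deviations, that is, by at most $6\sigma\sqrt{T-1}$. Otherwise it is $0$. Let $\epsilon=6\sigma/\sqrt{T-1}$, so that $\epsilon\to0$ and $\tau\to3\sqrt2$ as $T\to\infty$.

Shifting every mean by $\epsilon$ gives return $1/2$. Hence $\mathcal V\le1/2$ for every $p$.

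To evaluate (1), use the gradient formula (12) below. Its mean components all have the same sign and contribute $3\Phi'(3)$ to the penalty. When $j$ further transitions precede the reward, the standard deviation component is at most $1/(\sigma(j+1))$ in absolute value. These components contribute $O(T^{-1/2}\ln T)$ in total. Therefore (1) tends to

$$\Phi(3)-3\Phi'(3)\approx0.985 .$$

The first-order objective thus overstates the guaranteed return by more than $0.48$ at arbitrarily small radii. In contrast, (4) gives $\mathcal V_n\to\mathcal V$ uniformly in $T$, provided that $nT\zeta\to0$.

## APPENDIX

### A. Special case: the first-order formula

The following bound has the order in $\epsilon$ found in [3], with explicit dependence on the horizon.

**Proposition A.1.** *Consider the Gaussian case under Assumption 2, with nominal standard deviations at least $2\sigma$. Then*

$$\|\nabla\mathcal J(\hat f_b)\|_*=G_b:=\sum_k\mathbb E_{\hat f_b}|g_k(x_k)|,\qquad g_k(x)=\nabla_\theta P_\theta V^0_{k+1}\big|_{\theta=\hat f_b(x,u_k)}, \tag{12}$$

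*and (1) differs from $\mathcal V$ by at most $\frac72\tau^{\min\{2,p\}}$.*

*Proof.* Let $\sup|v|\le\delta\le\sigma$, $\tau_\delta=L\delta\sqrt T$ and $j(t)=\mathcal J(\hat f_b+tv)$. Then $j'(0)=\sum_k\mathbb E\langle g_k(x_k),v(x_k,u_k)\rangle$. Since the actions are distinct, (12) follows.

Let $Y\in[0,1]$ be the total reward and $\Lambda$ the log-density of the path. Then

$$j'=\mathbb E[(Y-\tfrac12)\Lambda'],\qquad j''=\mathbb E[(Y-\tfrac12)(\Lambda'^2+\Lambda'')].$$

Consider one coordinate of one transition, with standardized noise $z$, $a_1=\dot m/s$ and $a_2=\dot s/s$. It contributes $a_1z+a_2(z^2-1)$ to $\Lambda'$, and $-a_1^2-4a_1a_2z-a_2^2(3z^2-1)$ to $\Lambda''$. The first contributions are orthogonal, with conditional variance $a_1^2+2a_2^2$. The second have conditional mean absolute value at most $5(a_1^2+a_2^2)$.

Hence $\mathbb E\Lambda'^2\le4\tau_\delta^2$ and $\mathbb E|\Lambda''|\le10\tau_\delta^2$. So $|j'|\le\tau_\delta$ and $|j''|\le7\tau_\delta^2$ on $[0,1]$. Taylor's theorem now gives $|\Delta_b(\delta)-\delta G_b|\le\frac72\tau_\delta^2$ for $\delta\le\sigma$.

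For every $\delta$, both $\Delta_b(\delta)$ and $\delta G_b$ lie in $[0,\tau_\delta]$. Also $\tau_\delta\le\frac72\tau_\delta^2$ when $\delta>\sigma$. Thus $|\Delta_b(\delta)-\delta G_b|\le\frac72\tau_\delta^{\min\{2,p\}}$ for all $\delta$. We conclude as in Step 3 of the proof of Theorem III.1. ∎

### B. Proof of Lemma 2

*Construction.* Let $g$ be the probability density proportional to $(\sin(z/4)/z)^4$. It has finite variance. Its characteristic function $\hat g$ is a multiple of the fourfold convolution of $\mathbf 1_{[-1/4,1/4]}$, so it is positive on $(-1,1)$ and zero elsewhere. Define

$$g_0(z)=g(z)(1+\cos2z),\qquad g_1(z)=g(z)(1-\cos2z).$$

Their transforms are $\hat g(s)\pm\frac12[\hat g(s-2)+\hat g(s+2)]$, and both equal $\hat g$ on $[-1,1]$. So $g_0$ and $g_1$ are symmetric probability densities with a common variance $v$. Their first absolute moments are

$$\mu_i=\frac2\pi\int_0^\infty\frac{1-\hat g_i(s)}{s^2}\,ds,$$

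and hence $\mu_1>\mu_0>0$.

In a block of type $i$, the root receives a uniform phase modulo $2\pi$. Each internal node $\omega$ receives an independent $Z_\omega=\xi_\omega/\sqrt\ell$ with $\xi_\omega\sim g_i$. If its phase is $\phi_\omega$, its children have phases $\phi_\omega\pm Z_\omega$. Given the phases, the leaf labels are independent Bernoulli variables with means $F(\omega)=(1+\sin\phi_\omega)/2$.

Set $\Gamma_i=\mathbb E\operatorname{val}_\beta(F)$. This lies in $[\frac12,1]$ because the uniform law is feasible.

*Proof of (a).* The joint law of the labels in a set is determined by the expected products of $F$ over its subsets. Each such product is a trigonometric polynomial of degree at most $\sqrt\ell$ in each $Z_\omega$. For $|j|\le\sqrt\ell$, we have $\mathbb Ee^{\mathrm ijZ_\omega}=\hat g(j/\sqrt\ell)$ in both types. The claim follows by independence.

*Proof of (b).* We may assume $\beta^2\ell\le1$. Relative to the uniform law, a feasible law of the first $k$ bits has density

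$$\Lambda_k=\prod_{j<k}(1+b_j\omega_{j+1}),$$

where $b_j$ depends on $\omega_{1:j}$ and $|b_j|\le\beta$. Under the uniform law, $\|\Lambda_k\|_2^2\le e^{\beta^2\ell}$. The remainder

$$\Lambda_\ell-1-\sum_kb_k\omega_{k+1}=\sum_k(\Lambda_k-1)b_k\omega_{k+1}$$

has mean zero and second moment at most $\beta^2\ell(e^{\beta^2\ell}-1)\le2\beta^4\ell^2$.

Let $S_\omega$ be half the difference between the averages of $F$ below the two children of $\omega$. The linear term is maximized by $b_k=\beta\operatorname{sign}S_{\omega_{1:k}}$. Since $|F-\frac12|\le\frac12$, we obtain

$$\Big|\Gamma_i-\tfrac12-\beta\sum_{k=0}^{\ell-1}\mathbb E|S_{\omega_{1:k}}|\Big|\le\beta^2\ell. \tag{13}$$

To evaluate the sum, let $A_j$ be the average of $e^{\mathrm i(\phi_{\rm leaf}-\phi_{\rm root})}$ over a subtree of height $j$. Then $A_0=1$ and

$$A_{j+1}=\tfrac12\big(e^{\mathrm iZ}A_j+e^{-\mathrm iZ}A_j'\big),$$

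with $Z,A_j,A_j'$ independent. Put $\chi=\mathbb E\cos Z$. Then $\mathbb EA_j=\chi^j$, and conditioning on $Z$ gives

$$\operatorname{Var}A_{j+1}\le\tfrac12\operatorname{Var}A_j+\operatorname{Var}(\cos Z).$$

So $\operatorname{Var}A_j\le2\,\mathbb E(1-\cos Z)^2=o(1/\ell)$, uniformly in $j$. The last step is dominated convergence, since $\ell(1-\cos(\xi/\sqrt\ell))^2$ is at most $\xi^2$ and tends to zero.

At a node whose children have height $j$,

$$S_\omega=\tfrac14\operatorname{Im}\big[e^{\mathrm i\phi_\omega}(e^{\mathrm iZ_\omega}A_j-e^{-\mathrm iZ_\omega}A_j')\big]=\tfrac12\chi^j\cos\phi_\omega\sin Z_\omega+o(\ell^{-1/2})$$

in $L^1$, uniformly in $j$. The phase $\phi_\omega$ is uniform and independent of $Z_\omega$. Moreover, $\sqrt\ell\,\mathbb E|\sin Z|\to\mu_i$ and $\ell(1-\chi)\to v/2$. Hence $\beta\sum_k\mathbb E|S_{\omega_{1:k}}|\to\kappa_it$, where

$$\kappa_i=\frac{\mu_i}\pi\int_0^1e^{-vs/2}\,ds .$$

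Together with (13), this proves the estimate on $\Gamma_i$.

Finally, put $W=X-a_0-(a_1-a_0)F$. Given the phases, its values at different leaves are independent, centred and bounded by $1$. Let $\bar W$ be its average over the last $j$ bits, so that $\mathbb E\|\bar W\|_2^2\le2^{-j}$.

Under any feasible law, the means of $W$ and $\bar W$ differ by at most $j\beta$. The mean of $\bar W$ is at most $e^{1/2}\|\bar W\|_2$ in absolute value, by Cauchy–Schwarz. Taking $j=\lceil\ln\ell\rceil$ gives

$$\mathbb E\operatorname{val}_\beta(X)=\mathbb E\operatorname{val}_\beta\big(a_0+(a_1-a_0)F\big)+o(1).$$

If $a_1\ge a_0$, the expectation on the right equals $a_0+(a_1-a_0)\Gamma_i$. Otherwise it equals $a_1+(a_0-a_1)\Gamma_i$, because adding $\pi$ to the root phase shows that $1-F$ has the same law as $F$. ∎
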